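# Sharp comparison bounds for algebraic V-cycle multigrid methods with enlarged coarse spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nabben and Rooch recently proved that a two-grid method with $B$-orthogonal coarse-grid correction and adjoint post-smoothing cannot get worse when its coarse space grows. We determine how much of this survives for their V-cycle with $L$ coarse levels and one smoothing step. Unknowns are appended to the coarse levels, and the old smoother matrices are kept as leading blocks. Suppose that the new unknowns are relaxed last, by one compatible block Gauss–Seidel step, or that the coarse smoothing iterations are $B$-self-adjoint and positive semidefinite. Then an error norm $\cos^2\phi$ grows to at most $\cos^{2L}(\phi/L)$, and this bound is best possible. The loss occurs for the Poisson problem with Gauss–Seidel smoothing, where at most one additional, globally supported basis function per level destroys level-independent convergence. Under the same assumptions the W-cycle loses at most a factor $6$ in $1-\|E\|_B$. For general $B$-normal smoothers the V-cycle can lose arbitrarily much on three levels.

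## 1. Introduction

Algebraic multigrid (AMG) methods solve a linear system $Ax=b$ by combining smoothing with corrections from a chain of coarse spaces. For Hermitian positive definite (HPD) matrices their convergence in the energy norm is described by exact identities [5, 14] and by McCormick's V-cycle bound [9].

For nonsymmetric matrices, Southworth and Manteuffel [13] studied compatible transfer operators, which make the coarse-grid correction orthogonal in the inner product of an HPD matrix $B$. For $B$ equal to an HPD smoother, X. Xu [15, Theorem 3.7] showed that the two-grid error norm then does not increase with the coarse space. Nabben and Rooch [10, 11] developed the theory for arbitrary $B$. They prove the corresponding two-grid comparison theorem in [10, subsection 3.2] and extend McCormick's bound in [10, section 4]. This raises the question whether the comparison theorem holds for the V-cycle.

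Several multilevel results are related to this question. Benzi, Frommer, Nabben and Szyld [2] study the effect of overlap on multiplicative Schwarz methods for M-matrices. Level-dependent upper bounds for multiplicative methods appear in [4, 7], and Napov and Notay [12] examine when two-grid convergence carries over to the V-cycle. We know of no sharp comparison between a V-cycle and its enlargement, even for HPD matrices.

We give such a comparison for two classes of enlargements (Definition 2.4). In the HPD case the first class contains Gauss–Seidel smoothing with one new unknown per level, ordered last. The second contains sufficiently damped Jacobi smoothing. For both classes, with one pre-smoothing step and its adjoint as post-smoothing step,

$$\|E_V\|_B\le\cos^2\phi\quad\Longrightarrow\quad\|\tilde E_V\|_B\le\cos^{2L}(\phi/L),$$

where the tilde marks the enlarged method. For $L=1$ this is two-grid monotonicity. For $L\ge2$ the bound cannot be lowered, so $1-\|E_V\|_B$ can shrink by a factor arbitrarily close to $L$.

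This behavior is not confined to artificial matrices. For the one-dimensional Poisson problem the red-black Gauss–Seidel V-cycle is a direct solver. With at most one more, globally supported, basis function per level, its convergence factor becomes $1-(1+o(1))\pi^2/(4L)$. This is asymptotically the worst value that the bound allows. In any dimension, $O(\log L)$ such functions per level give a factor $1-O(1/L)$, while no two-grid factor grows by more than a prescribed small amount.

Our examples use slowly rotating projections, a mechanism known from the quantum Zeno effect and from interaction-free measurement [8]. The upper bound combines a hybrid argument in the spirit of [1] with angle estimates of the kind used in [6].

Section 2 fixes the setting. Subsection 3.1 determines the worst case, and subsection 3.2 treats the Poisson problem. Section 4 covers general smoothers and the W-cycle.

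## 2. Notation and preliminary results

Let $A\in\mathbb C^{n\times n}$ be nonsingular and let $B$ be HPD. We write $\langle x,y\rangle=y^HBx$ and $C^+=B^{-1}C^HB$. Norms, orthogonality, self-adjointness, normality and the order $\le$ all refer to this inner product. For a positive definite operator $G$ on a subspace we put $\|x\|_G^2=\langle Gx,x\rangle$.

Following [10], a *hierarchy* consists of dimensions $n=n_0>\dots>n_L\ge1$, full rank matrices $P_k,R_k\in\mathbb C^{n_k\times n_{k+1}}$ and nonsingular smoothers $M_k$, for $0\le k<L$. Starting from $A_0=A$ and $B_0=B$, we require

$$\mathcal R(P_k)=\mathcal R(B_k^{-1}A_k^HR_k),\qquad A_{k+1}=R_k^HA_kP_k,\qquad B_{k+1}=P_k^HB_kP_k. \tag{2.1}$$

We also require the *smoothing assumption*, namely that $I-M_k^{-1}A_k$ has $B_k$-norm less than one. The error matrices are $E_L=0$ and

$$E_k=(I-M_k^{-1}A_k)^+\big(I-P_k(I-E_{k+1}^\mu)A_{k+1}^{-1}R_k^HA_k\big)(I-M_k^{-1}A_k), \tag{2.2}$$

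with the adjoint taken with respect to $B_k$. We write $E_0=E_V$ for $\mu=1$ and $E_0=E_W$ for $\mu=2$. Thus $E_V$ is the operator $E_{0,+}^{1,1}$ of [10]. We set

$$K_V=(1-\|E_V\|)^{-1},\qquad K_W=(1-\|E_W\|)^{-1}.$$

The *two-grid factor* $\rho_k$ is the $B_k$-norm of (2.2) with $E_{k+1}$ replaced by $0$.

It is convenient to move everything to the finest level. Let $\mathbf P_k=P_0\cdots P_{k-1}$, $\mathbf R_k=R_0\cdots R_{k-1}$ and $V_k=\mathcal R(\mathbf P_k)$. Let $Q_k$ be the orthogonal projection onto $V_k$, and put

$$S_k=I-\mathbf P_kM_k^{-1}\mathbf R_k^HA .$$

**Lemma 2.1.** *The operator $S_k$ is a strict contraction of $V_k$ and the identity on $V_k^\perp$. If $\mathbf E_L=I-Q_L$ and $\mathbf E_k=S_k^+\mathbf E_{k+1}^\mu S_k$, then $E_0=\mathbf E_0$. In particular,*

$$E_V=F^+F\quad\text{with}\quad F=(I-Q_L)S_{L-1}\cdots S_0.$$

*Moreover, $\rho_k=\|S_k^+(Q_k-Q_{k+1})\|^2$.*

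*Proof.* By (2.1) we have $A_{k+1}^{-1}R_k^HA_k=B_{k+1}^{-1}P_k^HB_k$. Multiplying these identities gives

$$A_k^{-1}\mathbf R_k^HA=B_k^{-1}\mathbf P_k^HB=:\mathbf P_k^\dagger,\qquad Q_k=\mathbf P_k\mathbf P_k^\dagger. \tag{2.3}$$

The matrix $\mathbf P_k$ maps $\mathbb C^{n_k}$, with the $B_k$-inner product, isometrically onto $V_k$. Hence $Z\mapsto I-\mathbf P_k(I-Z)\mathbf P_k^\dagger$ transfers $Z$ to $V_k$ and extends it by the identity. This map preserves products and adjoints. It sends $I-M_k^{-1}A_k$ to $S_k$, and it sends the middle factor of (2.2) to the transfer of $E_{k+1}^\mu$. All claims follow. ∎

The error operators are therefore self-adjoint, so their norms are also their spectral radii.

Conversely, take full rank matrices $\mathbf P_k,\mathbf R_k$ with strictly decreasing ranges $V_k$ and $A^{-H}BV_k$. They determine transfer operators that satisfy (2.1), because $A_k^HR_k=\mathbf P_k^HA^H\mathbf R_{k+1}$ and $B_kP_k=\mathbf P_k^HB\mathbf P_{k+1}$ have the same range. We may thus specify a hierarchy through its spaces $V_k$ and operators $S_k$.

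**Definition 2.2.** An *enlargement* of a hierarchy is a second hierarchy, marked by tildes, with the same $A$, $B$, $L$ and $M_0$, such that

$$\tilde{\mathbf P}_k=[\mathbf P_k,\ \Psi_k],\qquad\tilde{\mathbf R}_k=[\mathbf R_k,\ \Phi_k],$$

and $M_k$ is the leading principal block of $\tilde M_k$. The blocks $\Psi_k,\Phi_k$ may be empty.

Here $A_k$ is the leading block of $\tilde A_k$. So the condition on $\tilde M_k$ holds automatically for Jacobi, Gauss–Seidel and SOR with unchanged parameters.

Let $N_k$ be the inverse of $I-S_k$ on $V_k$, so that $N_k\mathbf P_k=\mathbf P_kA_k^{-1}M_k$.

**Lemma 2.3.** *For transfer operators as in Definition 2.2, $M_k$ is the leading block of $\tilde M_k$ if and only if $N_k=Q_k\tilde N_k|_{V_k}$.*

*Proof.* Let $T$ consist of the first $n_k$ columns of the identity of order $\tilde n_k$. Then $\mathbf P_k=\tilde{\mathbf P}_kT$ and $\mathbf R_k^HA\tilde{\mathbf P}_k=T^H\tilde A_k$. Now (2.3) gives $Q_k\tilde N_k\mathbf P_k=\mathbf P_kA_k^{-1}T^H\tilde M_kT$. ∎

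**Definition 2.4.** An enlargement is *multiplicative* if, for $1\le k<L$,

$$\Phi_k=A^{-H}B\Psi_k,\qquad\tilde M_k=\begin{bmatrix}M_k&0\\ \Phi_k^HA\mathbf P_k&\Phi_k^HA\Psi_k\end{bmatrix}. \tag{2.4}$$

It is *positive* if $\tilde S_k=\tilde S_k^+\ge0$ for $1\le k<L$.

In the multiplicative case the old smoothers only need to satisfy the smoothing assumption.

**Lemma 2.5.** *Let $1\le k<L$.*

1) *If (2.4) holds, then $\tilde S_k=C_kS_k$, where $C_k$ is the orthogonal projection onto $\mathcal R(\Psi_k)^\perp$. The smoothing assumption for $\tilde M_k$ follows from that for $M_k$.*
2) *For a positive enlargement, $0\le\tilde S_k\le S_k$ and $\tilde S_k=S_k^{1/2}C_kS_k^{1/2}$ for some $0\le C_k\le I$.*

*Proof.* 1) The formula follows from forward substitution and $\Phi_k^HA=\Psi_k^HB$. Suppose that $x\in\tilde V_k$ and $\|C_kS_kx\|=\|x\|$. Then $x\perp V_k$, so $S_kx=x$, and then $x\perp\mathcal R(\Psi_k)$. Hence $x=0$.

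2) The operator $\tilde N_k$ is self-adjoint and positive definite. By Lemma 2.3 so is $N_k$, and

$$\langle(I-S_k)x,x\rangle=\max_{v\in V_k}\big(2\operatorname{Re}\langle x,v\rangle-\langle\tilde N_kv,v\rangle\big)\le\langle(I-\tilde S_k)x,x\rangle .$$

Thus $\tilde S_k\le S_k$. Take $C_k=S_k^{-1/2}\tilde S_kS_k^{-1/2}$, using the pseudoinverse if $S_k$ is singular. ∎

## 3. Comparison results for V-cycle multigrid

### 3.1. The exact worst case

Monotonicity fails as soon as there is an intermediate level.

**Example 3.1.** Let $L\ge2$, $n=L+3$ and $0<\delta<1$, and let $A$ and $B$ be arbitrary. Choose an orthonormal basis $e_1,e_2,f_0,\dots,f_L$. In both hierarchies the space on level $k$ is the sum of $\operatorname{span}(f_k,\dots,f_L)$ and a subspace of the plane $\operatorname{span}(e_1,e_2)$. The operator $S_0$ annihilates all $f_j$, and the smoothing operators on level $k\ge1$ multiply $f_k,\dots,f_L$ by $1-\delta$. The $f_j$ only keep the dimensions decreasing, so it remains to describe the plane.

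Let $x(t)=\cos t\,e_1+\sin t\,e_2$ and $\psi(t)=x(t+\pi/2)$, and let $\Pi(t)$ be the orthogonal projection onto $x(t)$. Fix $\phi\in(0,\pi/2]$ and put $S_0=(1-\delta)\Pi(0)$. The planar part of $V_1,\dots,V_L$ and of $\tilde V_L$ is spanned by $\psi(\phi)$. That of $\tilde V_1,\dots,\tilde V_{L-1}$ is the whole plane.

The operators $S_1,\dots,S_{L-1}$ will change a vector of the plane only by multiples of $\psi(\phi)$. Therefore

$$F=(1-\delta)\Pi(\phi)\Pi(0),\qquad\|E_V\|=(1-\delta)^2\cos^2\phi. \tag{3.1}$$

With $t_k=k\phi/L$ we consider two choices for $1\le k<L$.

(i) Let $S_k\psi(\phi)=(1-\delta)\psi(\phi)$, and take the multiplicative enlargement with $\Psi_k=\psi(t_k)$.

(ii) Let $\tilde S_k=(1-\delta)\Pi(t_k)$ on the plane, and define $S_k$ by Lemma 2.3. Then $N_k\ge I$, so the smoothing assumption holds, and the enlargement is positive.

In both cases $\tilde F\to\Pi(t_L)\cdots\Pi(t_1)\Pi(0)$ as $\delta\to0$. Hence $\|\tilde E_V\|\to\cos^{2L}(\phi/L)$.

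In (ii) all smoothing operators are self-adjoint, so the example also applies to the V-cycle of [10] without adjoint post-smoothing. The next lemma shows that nothing worse can happen.

**Lemma 3.2.** *Let $F_0,\dots,F_{L-1}$ be contractions with $\|F_{L-1}\cdots F_0\|\le\cos\phi$, where $\phi\in[0,\pi/2]$. Let $0\le C_j\le I$ for $1\le j<L$. Then $F'=F_{L-1}C_{L-1}F_{L-2}\cdots C_1F_0$ satisfies*

$$\|F'\|\le\cos^L(\phi/L).$$

*Proof.* Let $\mathcal H_j$ be the orthogonal sum of $j+1$ copies of $\mathbb C^n$. Write its elements as $(x,\xi)$, where $x$ is the first component. Define isometries

$$U_j:\mathcal H_j\to\mathcal H_{j+1},\qquad U_j(x,\xi)=\big(F_jx,\ \xi,\ (I-F_j^+F_j)^{1/2}x\big).$$

Put $\hat C_j(x,\xi)=(C_jx,\xi)$ for $j<L$, and $\hat C_L(x,\xi)=(x,0)$.

Let $x$ be a unit vector with $F'x\ne0$. Set $y_0=z_0=x$ and

$$z_{j+1}=U_jz_j,\qquad y_{j+1}=\hat C_{j+1}U_jy_j .$$

Then $y_L=(F'x,0)$, so no $y_j$ vanishes. The vector $z_L$ has norm one and first component $F_{L-1}\cdots F_0x$.

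For nonzero vectors let $\angle(y,z)=\arccos\big(\operatorname{Re}\langle y,z\rangle/(\|y\|\|z\|)\big)$. This is the spherical distance of their directions, so it satisfies the triangle inequality. Put $\phi_j=\angle(U_jy_j,y_{j+1})$. Since $\hat C_{j+1}^2\le\hat C_{j+1}$,

$$\|y_{j+1}\|^2\le\langle y_{j+1},U_jy_j\rangle=\|y_{j+1}\|\,\|y_j\|\cos\phi_j .$$

Hence $\phi_j<\pi/2$ and $\|F'x\|\le\prod_{j=0}^{L-1}\cos\phi_j$.

Isometries preserve angles, so $\angle(z_{j+1},y_{j+1})\le\angle(z_j,y_j)+\phi_j$. On the other hand,

$$\cos\angle(z_L,y_L)\le\|F_{L-1}\cdots F_0x\|\le\cos\phi .$$

Thus $\sum_j\phi_j\ge\phi$. The claim follows because $\log\cos$ is concave and decreasing on $[0,\pi/2)$. ∎

**Theorem 3.3.** *Let $\|E_V\|\le\cos^2\phi$ with $\phi\in(0,\pi/2]$. Then every multiplicative or positive enlargement satisfies*

$$\|\tilde E_V\|\le\cos^{2L}(\phi/L).$$

*For every $L\ge2$ and every such $\phi$, this bound is best possible in each of the two classes.*

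*Proof.* Since $V_L\subseteq\tilde V_L$, we have

$$\|\tilde F\|\le\|(I-Q_L)\tilde S_{L-1}\cdots\tilde S_1S_0\|.$$

By Lemma 2.5, the product on the right arises by inserting $C_1,\dots,C_{L-1}$ into a factorization of $F$ into contractions. In the positive case we first split each $S_k$, $k\ge1$, as $S_k^{1/2}S_k^{1/2}$. Lemmas 3.2 and 2.1 give the bound, and Example 3.1 gives its sharpness. ∎

For instance, a direct solver can turn into an iteration with convergence factor close to $1/4$ for $L=2$, and close to $0.78$ for $L=10$.

### 3.2. The Poisson problem

We now show that a standard hierarchy can be slowed down by the same order. All we need is a vector $u\in V_L$ on which the smoothers of most levels have little effect. The new unknowns gradually turn $u$ into a vector of $V_1^\perp$, which the remaining levels cannot reduce.

**Proposition 3.4.** *Let a hierarchy and a unit vector $u\in V_L$ be given. Let $0<\varepsilon<\pi/2$ and $1\le r<n_0-n_1$. Let $\ell_1,\dots,\ell_r$ be positive integers with sum $m\le L-1$. Then there is a multiplicative enlargement in which each $\Psi_k$ has at most $r$ columns, these columns are orthonormal, $\tilde\rho_k\le\rho_k+\sin^2\varepsilon$ for all $k$, and*

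$$\|\tilde E_V\|\ge1-\varepsilon^2\sum_{i=1}^r\frac{\cos^{2i-2}\varepsilon}{\ell_i}-\cos^{2r}\varepsilon-2\sum_{k=0}^m\|u-S_ku\|. \tag{3.2}$$

*Proof.* Choose orthonormal $g_1,\dots,g_r\in V_1^\perp$. Split the levels $1,\dots,m$ into consecutive groups of sizes $\ell_1,\dots,\ell_r$. If $k$ is the $j$-th level of group $i$, put $t_k=j\varepsilon/\ell_i$ and

$$\Psi_k=[\cos t_k\,g_i-\sin t_k\,u,\ g_{i+1},\dots,g_r].$$

Levels $k>m$ are left unchanged. The spaces $\tilde V_k=V_k\oplus\operatorname{span}(g_i,\dots,g_r)$ decrease strictly, so (2.4) defines an enlargement.

We first bound the two-grid factors. Lemma 2.1 gives $\tilde\rho_0\le\rho_0$, and $\tilde\rho_k=\rho_k$ for $k>m$. Let $k$ belong to group $i$. Every $e\in\tilde V_k\cap\tilde V_{k+1}^\perp$ has the form $e'+\xi g_i$ with $e'\in V_k\cap V_{k+1}^\perp$. Since $C_ke'=e'$ and $\|C_kg_i\|=\sin t_k$,

$$\|S_k^+C_ke\|\le\sqrt{\rho_k}\,\|e'\|+|\xi|\sin\varepsilon\le(\rho_k+\sin^2\varepsilon)^{1/2}\|e\| .$$

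To prove (3.2), consider $y_0=u$ and $y_k=C_ky_{k-1}$. In group $i$, the operator $C_k$ fixes $g_1,\dots,g_{i-1}$. On $\operatorname{span}(u,g_i)$ it is the projection onto $\cos t_k\,u+\sin t_k\,g_i$. If $\beta_iu$ is the $u$-component on entering the group, the group therefore replaces it by

$$\beta_i\kappa_i(\cos\varepsilon\,u+\sin\varepsilon\,g_i),\qquad\kappa_i=\cos^{\ell_i}(\varepsilon/\ell_i).$$

So $\beta_1=1$ and $\beta_{i+1}=\beta_i\kappa_i\cos\varepsilon\le\cos^i\varepsilon$. Bernoulli's inequality gives $1-\kappa_i^2\le\varepsilon^2/\ell_i$. If $Q_g$ is the orthogonal projection onto $\operatorname{span}(g_1,\dots,g_r)$, then

$$\|Q_gy_m\|^2=1-\sum_{i=1}^r\beta_i^2(1-\kappa_i^2)-\beta_{r+1}^2\ge1-\varepsilon^2\sum_{i=1}^r\frac{\cos^{2i-2}\varepsilon}{\ell_i}-\cos^{2r}\varepsilon .$$

For $k\ge1$ the operator $S_k$ fixes every $g_i$, so $\|S_ky_{k-1}-y_{k-1}\|\le\|S_ku-u\|$. All factors are contractions, and hence

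$$\|\tilde S_m\cdots\tilde S_1S_0u-y_m\|\le\sigma:=\sum_{k=0}^m\|u-S_ku\|.$$

The remaining factors of $\tilde F$ change a vector only by elements of $V_1$. Therefore $\|\tilde Fu\|\ge\|Q_gy_m\|-\sigma$. Both norms are at most one, so $\|\tilde Fu\|^2\ge\|Q_gy_m\|^2-2\sigma$. ∎

Now discretize the Dirichlet Laplacian on $(0,1)^d$ by continuous multilinear elements on uniform grids of width $h_k=2^{k-L-1}$. Let $A=B$ be the stiffness matrix and $R_k=P_k$ the canonical interpolation. Let $M_k$ be the lower triangular part of $A_k$, for any ordering of the nodes. This is the usual V-cycle with forward and backward Gauss–Seidel smoothing, whose level-independent convergence is classical, see e.g. [3].

**Theorem 3.5.** *Fix $d$ and consider this hierarchy as $L\to\infty$. The following enlargements exist. They are multiplicative, they satisfy $\tilde R_k=\tilde P_k$, and $\tilde M_k$ is the lower triangular part of $\tilde A_k$.*

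1) *With at most one new unknown per level,*

$$\|\tilde E_V\|\ge1-\frac{\pi^2}{4L}-O\Big(\frac{\log L}{L^2}\Big).$$

2) *For fixed $\varepsilon\in(0,\pi/2)$ and with $O(\log L)$ new unknowns per level, $\tilde\rho_k\le\rho_k+\sin^2\varepsilon$ for all $k$, and*

$$\|\tilde E_V\|\ge1-\Big(\frac{\varepsilon}{1-\cos\varepsilon}\Big)^2\frac1L-O\Big(\frac{\log L}{L^2}\Big).$$

*If $d=1$ and on each level the nodes of the next coarser grid are numbered first, then $E_V=0$ and all $\rho_k=0$. In this case the enlargement in 1) has $\|\tilde E_V\|=1-\pi^2/(4L)+O(L^{-2}\log L)$.*

*Proof.* We use Proposition 3.4. Since $\Phi_k=\Psi_k$ has orthonormal columns, the last diagonal block in (2.4) is the identity. So $\tilde M_k$ is the lower triangular part of $\tilde A_k$.

Let $u$ be the normalized hat function that spans $V_L$. It does not depend on $L$. Let $\varphi_i$ be the nodal basis on level $k$, let $b_i=\int\nabla u\cdot\nabla\varphi_i$, and let $\Delta_k$ be the diagonal of $A_k$. The function $u-S_ku$ has coefficient vector $z=M_k^{-1}b$. From $M_k+M_k^T=A_k+\Delta_k$ we get

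$$\|u-S_ku\|^2=2z^Tb-z^T\Delta_kz\le\sum_i\frac{b_i^2}{(\Delta_k)_{ii}} .$$

The function $u$ is harmonic in each of the $2^d$ coarsest cells. Hence $b_i=0$ unless node $i$ lies on one of the hyperplanes $x_j=1/2$. There are at most $d\,h_k^{1-d}$ such nodes. By the Cauchy–Schwarz inequality, each contributes at most $(2h_k)^d\sup|\nabla u|^2$. Thus $\|u-S_ku\|=O(2^{(k-L)/2})$. The last term of (3.2) is therefore $O(L^{-2})$ whenever

$$m\le m_*:=L-\lceil4\log_2L\rceil .$$

For 1), take $r=1$, $\ell_1=m_*$ and $\varepsilon=\pi/2-1/L$ in (3.2).

For 2), put $c=\cos\varepsilon$ and take

$$r=\Big\lceil\frac{\log L}{\log(1/c)}\Big\rceil,\qquad\ell_i=\big\lceil(m_*-r)(1-c)c^{i-1}\big\rceil .$$

For large $L$ we have $r<m_*$ and $r<2^L\le n_0-n_1$. Moreover $\sum_i\ell_i\le m_*$, $c^{2r}\le L^{-2}$ and

$$\sum_{i=1}^r\frac{c^{2i-2}}{\ell_i}\le\frac1{(m_*-r)(1-c)^2}.$$

Inserting this into (3.2) proves 2).

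Finally, let $d=1$. The hat functions at the nodes outside the next coarser grid form an orthogonal basis of $V_k\cap V_{k+1}^\perp$. Relaxing them last gives $S_kV_k\subseteq V_{k+1}$. Hence $\rho_k=0$ and $F=0$. Theorem 3.3 with $\phi=\pi/2$ now yields $\|\tilde E_V\|\le1-\pi^2/(4L)+O(L^{-2})$. ∎

**Remark 3.6.** A fixed number $\nu$ of smoothing steps does not remove the effect. Replacing $S_0$ by $S_0^\nu$ and $\tilde S_k$ by $(C_kS_k)^\nu$ only multiplies $\sigma$ by $\nu$ in the proof of (3.2), because $C_k^\nu=C_k$. So the lower bound in 1) persists.

The new basis functions contain $u$ and thus have global support. In 1) they add one row and one column to a coarse matrix. We make no claim about locally supported additions to this hierarchy.

## 4. Comparison bounds for general smoothers and the W-cycle

Write $2N_k-I=G_k+iJ_k$ with self-adjoint operators $G_k,J_k$ on $V_k$. Then

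$$D_k:=(I-S_k^+S_k)|_{V_k}=(N_k^{-1})^+G_kN_k^{-1}, \tag{4.1}$$

so the smoothing assumption is equivalent to $G_k>0$. For $\eta>0$ and $\tau\ge0$ we say that an enlargement has *type $(\eta,\tau)$* if

$$\tilde G_k\ge\eta^{-1}I,\qquad-\tau\tilde G_k\le\tilde J_k\le\tau\tilde G_k\qquad(1\le k<L).$$

Every enlargement has some type, and the positive ones are those of type $(1,0)$. The parameter $\eta$ measures over-relaxation, and $\tau$ measures the departure from self-adjointness.

On $V_k$ let $X_k=I-\mathbf E_k$ and $Y_k=I-(I-X_k)^\mu$. Then $X_L=I$ and

$$X_k=D_k+S_k^+Y_{k+1}Q_{k+1}S_k .$$

By induction $0<X_k\le I$. The constant $K_V$ or $K_W$ is the largest eigenvalue of $X_0^{-1}$. For $w,w'\in V_k$ put

$$a_k(w,w')=\|w-S_k^+w'\|_{D_k^{-1}}^2 .$$

The next lemma is a recursive form of the Xu–Zikatanov identity [14], see also [5]. We include its short proof.

**Lemma 4.1.** *For $w\in V_k$,*

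$$\langle X_k^{-1}w,w\rangle=\min_{w'\in V_{k+1}}\big(a_k(w,w')+\langle Y_{k+1}^{-1}w',w'\rangle\big).$$

*Proof.* Let $x=X_k^{-1}w$. Then $\langle w,x\rangle=\langle w-S_k^+w',x\rangle+\langle w',Q_{k+1}S_kx\rangle$. By the Cauchy–Schwarz inequality,

$$\langle w,x\rangle^2\le\big(a_k(w,w')+\langle Y_{k+1}^{-1}w',w'\rangle\big)\langle X_kx,x\rangle .$$

Here $\langle X_kx,x\rangle=\langle w,x\rangle$, and equality holds for $w'=Y_{k+1}Q_{k+1}S_kx$. ∎

An enlargement widens the set over which we minimize, but it can also raise $a_k$. We bound this increase.

**Lemma 4.2.** *Let $w,w'\in V_k$, $v=w-w'$ and $\bar w=(w+w')/2$. Then*

$$a_k(w,w')=\tfrac14\|v\|_{G_k}^2+\tfrac12\big(\|w\|^2-\|w'\|^2\big)+\big\|\bar w-\tfrac i2J_kv\big\|_{G_k^{-1}}^2. \tag{4.2}$$

*For $1\le k<L$, the difference $\tilde a_k(w,w')-a_k(w,w')$ is at most*

1) *$\|(I-C_k)w'\|^2$ for a multiplicative enlargement;*
2) *$\big(\sqrt\eta\,\|\bar w\|+\tfrac\tau2\|v\|_{G_k}\big)^2$ for an enlargement of type $(\eta,\tau)$.*

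*Proof.* By (4.1), $a_k(w,w')$ is the squared $G_k^{-1}$-norm of

$$N_k^+v+w'=\tfrac12G_kv+\big(\bar w-\tfrac i2J_kv\big).$$

Expanding gives (4.2), because $\operatorname{Re}\langle v,iJ_kv\rangle=0$.

For 1), let $x\in\tilde V_k$. Then

$$\langle w-\tilde S_k^+w',x\rangle=\langle w-S_k^+w',Q_kx\rangle+\langle(I-C_k)w',(I-C_k)S_kx\rangle,$$

$$\|x\|_{\tilde D_k}^2=\|Q_kx\|_{D_k}^2+\|(I-C_k)S_kx\|^2 .$$

Apply the Cauchy–Schwarz inequality and maximize over $\|x\|_{\tilde D_k}=1$.

For 2), Lemma 2.3 gives $\|v\|_{\tilde G_k}=\|v\|_{G_k}$. So the first two terms of (4.2) agree in both hierarchies, and the difference is at most $\|\bar w-\frac i2\tilde J_kv\|_{\tilde G_k^{-1}}^2$. Now use $\|\tilde G_k^{-1}\|\le\eta$ and $\|\tilde G_k^{-1/2}\tilde J_k\tilde G_k^{-1/2}\|\le\tau$. ∎

**Theorem 4.3.**

1) *For a multiplicative enlargement let $\gamma_k=\|(I-C_k)Q_{k+1}\|$. Then*

$$\tilde K_V\le\Big(1+\sum_{k=1}^{L-1}\gamma_k^2\Big)K_V\le LK_V,\qquad\tilde K_W\le6K_W .$$

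2) *For an enlargement of type $(\eta,\tau)$,*

$$\tilde K_V\le\Big(1+\big(\sqrt{\eta(L-1)}+\tau\big)^2\Big)K_V,\qquad\tilde K_W\le\Big(2+\big(\sqrt{3\eta}+\tau\big)^2\Big)K_W .$$

*In particular, a positive enlargement satisfies $\tilde K_V\le LK_V$ and $\tilde K_W\le5K_W$.*

*Proof.* Fix $w_0\in\mathbb C^n$. It suffices to compare $\Lambda=\langle X_0^{-1}w_0,w_0\rangle$ with $\tilde\Lambda=\langle\tilde X_0^{-1}w_0,w_0\rangle$.

Choose $w_1,\dots,w_L$ successively as the minimizers in Lemma 4.1 for the original hierarchy. They are also admissible in the enlarged one. Let $a_k,\tilde a_k,v_k,\bar w_k$ refer to the pair $(w_k,w_{k+1})$, and put $b_k=\frac14\|v_k\|_{G_k}^2$. We have $\tilde a_0=a_0$, and (4.2) gives

$$b_k\le a_k+\tfrac12\big(\|w_{k+1}\|^2-\|w_k\|^2\big). \tag{4.3}$$

*The V-cycle.* Here $Y_k=X_k$, so

$$\Lambda=\sum_{k=0}^{L-1}a_k+\|w_L\|^2,\qquad\tilde\Lambda\le\Lambda+\sum_{k=1}^{L-1}(\tilde a_k-a_k).$$

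Moreover, $\|w_k\|^2\le\langle X_k^{-1}w_k,w_k\rangle\le\Lambda$. In case 1), Lemma 4.2 gives $\tilde a_k-a_k\le\gamma_k^2\Lambda$. In case 2) we have $\sum_{k\ge1}\|\bar w_k\|^2\le(L-1)\Lambda$, and (4.3) gives $\sum_kb_k\le\Lambda$. Lemma 4.2 and Minkowski's inequality yield the claim.

*The W-cycle.* Here $Y_k^{-1}=\frac12X_k^{-1}+\frac12(2I-X_k)^{-1}$, so in both hierarchies

$$\tfrac12X_k^{-1}+\tfrac14I\le Y_k^{-1}\le\tfrac12X_k^{-1}+\tfrac12I .$$

Put $\Sigma=\sum_{k=1}^L2^{-k}\|w_k\|^2$. Iterating Lemma 4.1 gives

$$\Lambda\ge\sum_{k=0}^{L-1}2^{-k}a_k+\tfrac12\Sigma+2^{-L}\|w_L\|^2,\qquad\tilde\Lambda\le\sum_{k=0}^{L-1}2^{-k}\tilde a_k+\Sigma+2^{-L}\|w_L\|^2 .$$

Hence $\Sigma\le2\Lambda$ and

$$\tilde\Lambda\le2\Lambda+\sum_{k=1}^{L-1}2^{-k}(\tilde a_k-a_k).$$

In case 1) the last sum is at most $2\Sigma\le4\Lambda$. In case 2), convexity gives $\sum_{k\ge1}2^{-k}\|\bar w_k\|^2\le\frac32\Sigma\le3\Lambda$. By (4.3),

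$$\sum_{k=0}^{L-1}2^{-k}b_k\le\sum_{k=0}^{L-1}2^{-k}a_k+\tfrac12\Sigma+2^{-L-1}\|w_L\|^2\le\Lambda .$$

Lemma 4.2 and Minkowski's inequality complete the proof. ∎

**Remark 4.4.** Part 1) gives a sufficient condition for monotonicity. If the new basis vectors on each level $k$ are orthogonal to $V_{k+1}$, a multiplicative enlargement cannot increase $\|E_V\|$. Part 1) also shows that the enlargements of Theorem 3.5 increase $K_W$ by at most a factor $6$.

Both parameters in the V-cycle bound of part 2) are needed.

**Proposition 4.5.** *Let $L\ge2$. The supremum of $\tilde K_V/K_V$ over all hierarchies and enlargements of type $(\eta,\tau)$ is at least*

$$1+\max\{\eta(L-1),\ \tau^2\},$$

*even if all smoothing operators are $B$-normal. Thus the V-cycle bound in Theorem 4.3, part 2), is sharp for $\tau=0$ and sharp up to a factor $4$ in general.*

*If the type is unrestricted, there are $B$-normal examples with $L=2$, $E_V=0$ and $\|\tilde E_V\|$ arbitrarily close to $1$.*

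*Proof.* We modify Example 3.1, with $\delta$ small and $S_k$ defined by Lemma 2.3. The smoothing assumption then follows from (4.1).

First let $\omega=2\eta/(1+\eta)$, and on the plane put

$$\tilde S_k=(1-\delta)\Pi(t_k)+(1-\omega)(I-\Pi(t_k)).$$

For $\delta\le\omega$ this enlargement has type $(\eta,0)$. For small $\beta>0$ define

$$\vartheta=\beta-\arctan\big((1-\omega)\tan\beta\big)=\omega\beta+O(\beta^3),\qquad q=\big(1-\omega(2-\omega)\sin^2\beta\big)^{1/2}.$$

Now choose $t_k=(k-1)\vartheta+\beta$ and $\phi=(L-1)\vartheta+(2-\omega)\beta$. For $\delta=0$, the operator $\tilde S_k$ maps $x((k-1)\vartheta)$ to $q\,x(k\vartheta)$. Together with (3.1), this shows that as $\delta\to0$,

$$\|E_V\|\to\cos^2\phi,\qquad\|\tilde E_V\|\to q^{2L-2}\cos^2\big((2-\omega)\beta\big).$$

With $s=(L-1)\omega+2-\omega$, these limits are $1-s^2\beta^2+O(\beta^4)$ and $1-(2-\omega)s\beta^2+O(\beta^4)$. As $\beta\to0$, the ratio $\tilde K_V/K_V$ therefore approaches $s/(2-\omega)=1+\eta(L-1)$.

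Next let the planar part of $V_1$ be $\operatorname{span}(e_1)$ and that of $\tilde V_1$ the whole plane. Let all coarser spaces have planar part $\{0\}$. Keep $S_0=(1-\delta)\Pi(0)$, and in the basis $e_1,e_2$ put

$$2\tilde N_1-I=c\begin{bmatrix}1&\tau\\-\tau&1\end{bmatrix},\qquad c\ge1/\eta .$$

This enlargement has type $(\eta,\tau)$, and all smoothing operators are normal. We have $S_1e_1=\frac{c-1}{c+1}e_1$, while $\tilde S_1$ is a multiple of a rotation of the plane. Hence

$$\|E_V\|=(1-\delta)^2\frac{(c-1)^2}{(c+1)^2},\qquad\|\tilde E_V\|=(1-\delta)^2\frac{(c-1)^2+c^2\tau^2}{(c+1)^2+c^2\tau^2}.$$

Letting $\delta\to0$ and then $c\to\infty$ gives $\tilde K_V/K_V\to1+\tau^2$. For the last claim take $c=1$, $\tau$ large and $\delta$ small. ∎

## 5. Conclusion

The two-grid comparison theorem of [10] does not extend to the V-cycle. For multiplicative and positive enlargements with one smoothing step, its exact replacement is the bound $\cos^{2L}(\phi/L)$. The one-dimensional Poisson problem attains this bound asymptotically, and the loss of level independence can occur while all two-grid factors stay small. In the same two classes, the W-cycle satisfies a comparison theorem with an absolute constant. The $B$-normality of the smoothers, which suffices on two levels, does not bound the loss on three. We have not determined the best constants for the W-cycle.
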